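# Breakdown of perturbation theory and onset of runaways in disordered Toeplitz matrices with a Fisher–Hartwig symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** When diagonal disorder $\sigma V$ is added to an $n\times n$ Toeplitz matrix with a Fisher–Hartwig symbol, most eigenvalues are observed to follow perturbation theory, while a few "runaways" move into the interior of the symbol curve. We determine how much disorder this takes. The symbol is $(2-z-1/z)^\alpha(-z)^\beta$ with $0<\alpha<-\beta<1$, and the entries of $V$ are i.i.d., real and sub-Gaussian, with mean zero and variance one. We consider the eigenvalues in a fixed inner collar of an arc of the curve that avoids the singular point. The smallest radius of convergence of their perturbation series is $(s_c+o(1))/\sqrt n$ in probability, where $s_c$ is explicit and independent of the law of the disorder. At $\sigma=s/\sqrt n$ with $s>s_c$, the number of divergent series is $n^{1-s_c^2/s^2+o(1)}$. Runaways appear at the same threshold. They come from zeros of two random power series, one for each end of the chain. We find the exponent of their number, and their greatest depth, for $\sigma=sn^{-\tau}$ with $0<\tau\le 1/2$. On the scale $n^{-1/2}$ we also sum the perturbation series and obtain the eigenvectors and condition numbers.

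**Contents.** I. Toeplitz-like matrices and their runaways. II. No disorder. III. Presence of disorder. IV. Eigenvectors and condition numbers. V. Summary and future work.

## I. Toeplitz-like matrices and their runaways

### A. Disorder in non-Hermitian Toeplitz matrices

A non-symmetric Toeplitz matrix describes hopping along a chain with a preferred direction, and a random diagonal describes impurities. For nearest-neighbor hopping, such models go back to Hatano and Nelson [1]; see also [2, 3]. A Fisher–Hartwig singularity makes the hopping decay algebraically, so that the two ends of the chain are directly coupled.

Without disorder, a singularity of this kind draws the eigenvalues to the image of the symbol [4]. Dai, Geary and Kadanoff [5], following [6], found heuristically and numerically that the eigenvalues have momenta with imaginary part $(1+2\alpha)\ln n/n$. Rigorous asymptotics for Hessenberg matrices are in [7].

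Movassagh and Kadanoff [8] added a random diagonal. They observed a bulk that follows second order perturbation theory, conjugate pairs that collide on the real axis (runaways of type I), and ill-conditioned eigenvalues that move inward (runaways of type II). They also saw that spikes in the condition numbers at small $\sigma$ announce the type II runaways.

Their classification raises a question: *how far does the perturbation series converge, and which feature of the disorder selects the eigenvalues that run away?* We answer it here, away from the singular point.

The closest rigorous work that we know concerns outliers of banded Toeplitz matrices under noise in all $n^2$ entries. Basak and Zeitouni [9] and Bordenave, Capitaine and Chapon [10] describe these by zeros of random analytic functions; see also [11] and the survey [12]. There the noise itself connects the ends of the chain. Diagonal noise makes no such direct connection. Here the singularity provides it, and the disorder can cancel it.

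### B. The Fisher–Hartwig symbol

Fix $0<\alpha<-\beta<1$ and put $q=1+2\alpha$. The symbol
$$a(z)=(1-z)^{2\alpha}(-z)^{\beta-\alpha},\qquad a(e^{i\theta})=\big(2\sin\tfrac\theta2\big)^{2\alpha}e^{i\beta(\theta-\pi)}=\sum_k t_ke^{ik\theta},$$
is analytic off $[0,\infty)$. The Gamma function formula for its coefficients [5, Eq. (9)] gives
$$n^qt_n\to t_\infty=-\pi^{-1}\Gamma(q)\sin\pi(\alpha+\beta)>0 .$$
We study
$$T+\sigma V,\qquad T=(t_{j-k})_{0\le j,k<n},\qquad V=\operatorname{diag}(v_0,\dots,v_{n-1}).$$
The $v_k$ are i.i.d. and real, with mean $0$, variance $1$, and $\mathbb Ee^{xv_k}\le e^{Cx^2}$ for real $x$. We write $\bar v=n^{-1}\sum v_k$ and set $v_k=0$ outside $[0,n)$.

The image of the unit circle is a clockwise Jordan curve through $a(1)=0$, and $a'\neq0$ on the rest of the circle. Fix a compact interval $I\subset(0,2\pi)$ of positive length, and a compact interval $J\subset(0,2\pi)$ containing $I$ in its interior. Throughout,
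$$z=e^{\delta+i\theta},\qquad \zeta=1/z,\qquad\lambda=a(z),\qquad c=-\frac1{za'(z)} .$$
Choose $\delta_0>0$ so small that, for $\theta\in J$ and $|\delta|\le\delta_0$, the only zero of $a(\xi)-\lambda$ in the closed slit annulus $|\ln|\xi||\le2\delta_0$ is the simple zero $\xi=z$. For $\delta>0$ the point $\lambda$ lies inside the curve.

An **eigenvalue over $I$** is an eigenvalue $a(z)$ with $\theta\in I$ and $0<\delta\le\delta_0$. Its **depth** is $\delta$, which is the imaginary part of the momentum in [5, 8]. Our results concern these eigenvalues only. In particular, they exclude a neighborhood of $\lambda=0$.

### C. Outline and summary of the main results

In Section II, a Wiener–Hopf factorization defines a nonvanishing coupling $\kappa(z)$, given in Eq. (2). Put
$$\kappa_I=\max_{\theta\in I}|\kappa(e^{i\theta})|,\qquad s_c=\frac{\sqrt{2q}}{\kappa_I},\qquad Z(z)=\sum_{k=0}^{n-1}v_kz^{-k},\qquad \tilde Z(z)=\sum_{k=0}^{n-1}v_{n-1-k}z^{-k}.$$
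In Section III we reduce the eigenvalue problem to a scalar equation (Theorem 1).

The eigenvalues $E^\ell=a(z_\ell)$ of $T$ over $I$ are simple and have depth $\sim q\ln n/n$. By a *runaway* we mean an eigenvalue whose depth exceeds this by a fixed factor greater than one. Let $R_\ell$ be the radius of convergence of the perturbation series $E^\ell(\sigma)=E^\ell+\sigma E_1^\ell+\sigma^2E^\ell_2+\cdots$. The following hold in probability as $n\to\infty$.

1. **Individual radii** (Theorem 2). Uniformly in $\ell$,
$$1/R_\ell=|\kappa(z_\ell)|\max\{|Z(z_\ell)|,|\tilde Z(z_\ell)|\}+o(\sqrt n).$$
2. **The threshold** (Theorem 3). We have $\sqrt n\min_\ell R_\ell\to s_c$. For $s>s_c$, the number of radii below $s/\sqrt n$ is $n^{1-s_c^2/s^2+o(1)}$.
3. **Runaways** (Theorem 4). For $\sigma=sn^{-\tau}$ with $s>0$ and $0<\tau\le\frac12$, the greatest depth of an eigenvalue over $I$ is
$$(1+o(1))\max\Big\{\frac{q\ln n}n,\ \kappa_I^2\sigma^2\ln\frac1\sigma\Big\}.$$

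Section IV treats the eigenvectors. The table summarizes the situation over $I$ at $\sigma=s/\sqrt n$.

| | Divergent series | Greatest depth | Condition numbers |
|---|---|---|---|
| $s<s_c$ | none | $\sim q\ln n/n$ | of order $n^q/\ln n$ for every $E^\ell(\sigma)$ |
| $s>s_c$ | $n^{1-s_c^2/s^2+o(1)}$ | $\sim(s/s_c)^2\,q\ln n/n$ | at least of order $n^q$ for runaways |

## II. No disorder, $\sigma=0$

We identify $\sum f(k)\xi^k$ with the operator on $\ell^1(\mathbb Z)$ whose kernel is $f(x-y)$. A "$+$" function is an absolutely convergent series in nonnegative powers of $\xi$, and a "$-$" function is one in nonpositive powers. We write $\langle k\rangle=1+|k|$, and $\nabla$ for the difference operator. Define $r$ by
$$\sum_kr(k)\xi^k=\frac1{a(\xi)-\lambda}-\frac{c\,\xi}{z-\xi}.$$
For $\delta>0$, the Green's function of the infinite chain is then a wave plus a tail:
$$g=(a-\lambda)^{-1}=w+r,\qquad w(k)=c\,\zeta^k\,\mathbf 1_{k\ge1}.$$

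**Lemma 1.** *Uniformly for $\theta\in J$ and $0\le\delta\le\delta_0$,*
$$|\nabla^jr(k)|\le C\langle k\rangle^{-q-j}\quad(j=0,1,2),\qquad r(n)=-(1+o(1))\,t_n/\lambda^2 .$$
*Moreover,*
$$\xi\,(a(\xi)-\lambda)=h(\xi)\,b(\xi),\qquad h=(1-\zeta\xi)h_0,\qquad b(\xi)=\sum_{j\ge0}b_j\xi^{-j},\qquad b(1)=1,\tag{1}$$
*where $h_0^{\pm1}$ are $+$ functions and $b^{\pm1}$ are $-$ functions. Their coefficient sequences are continuous in $z$ in the $\ell^1$ norm, and analytic for $\delta>0$.*

*Proof.* The generating function of $r$, and the function
$$\mathcal L(\xi)=\ln\frac{\xi(a(\xi)-\lambda)}{1-\zeta\xi},$$
are analytic and uniformly bounded in the slit annulus. The argument of the logarithm has winding number zero on the unit circle for $\delta>0$, and hence also for $\delta=0$. So both functions have jumps $O(|x-1|^{2\alpha})$ across the slit at $\xi=x$.

In the integral for the $k$th coefficient, push the contour outward if $k>0$ and inward if $k<0$. For $k>0$ this leaves an exponentially small term, plus $(2\pi i)^{-1}$ times the integral of the jump against $x^{-k-1}$ over $1<x<e^{2\delta_0}$. The case $k<0$ is symmetric. Each difference in $k$ supplies a factor $O(|x-1|)$. This proves the bounds on $r$, and shows that the coefficients of $\mathcal L$ satisfy $|\mathcal L_k|\le C\langle k\rangle^{-q}$.

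The jump of $1/(a-\lambda)$ is $-\lambda^{-2}(1+O(|x-1|^{2\alpha}))$ times that of $a$, which gives $r(n)$. Finally, take
$$b(\xi)=\exp\sum_{k\ge1}\mathcal L_{-k}(\xi^{-k}-1),\qquad h_0=e^{\mathcal L}/b.\qquad\square$$

Evaluating $b$ at $\xi=z$, we define
$$\kappa(z)=\frac{b(z)}{z^2a'(z)}=-c\,\zeta\, b(z),\qquad Q(z)=\frac{\kappa(z)b(z)a(z)^2}{t_\infty},\qquad\Sigma(z)=\frac c2-r(0).\tag{2}$$
These functions are continuous up to $\delta=0$, and $\kappa$ and $Q$ do not vanish.

**Remark 1.** If $\alpha-\beta=1$, then $T$ is Hessenberg and $b\equiv1$. With $S=\sin^2(\theta/2)$,
$$|\kappa(e^{i\theta})|^{-2}=16^\alpha S^{2\alpha-1}\big(\alpha^2+(1-2\alpha)S\big),$$
which is least at $S=\alpha/2$. For every $I$ containing such a point,
$$s_c=(2\alpha)^\alpha\sqrt{2+4\alpha}.$$

## III. Presence of disorder, $\sigma\ne0$

Radii of convergence require complex $\sigma$. Fix $0<\tau\le\frac12$ and $M\ge1$. Let $\mathcal P_n$ be the set of $(z,\sigma)\in\mathbb C^2$ with
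$$\theta\in J,\qquad|\sigma|\le Mn^{-\tau},\qquad\max\Big\{\frac{\ln n}n,\frac{|\sigma|^2\ln n}M\Big\}\le\delta\le\delta_0 .$$
Let $U$ be multiplication by $U_k=\sigma v_k$ on $\mathbb Z$.

The *reflection* $K(x,y)\mapsto K(n-1-y,n-1-x)$ reverses products, fixes convolution operators and reverses the order of the $v_k$. Every estimate below therefore has a mirror image, whose objects carry a tilde.

### A. The wave in the random potential

For $x\ge y$, put
$$P(x,y)=\zeta^{x-y}\prod_{y\le k<x}(1-cU_k),\qquad Y_m=\sum_{l\ge m}U_lP(l,m).$$

**Lemma 2.** *Given $\epsilon_0>0$, for large $n$ there is an event of probability at least $1-\epsilon_0$ on which the bounds (6)–(8) below hold and, uniformly on $\mathcal P_n$,*
$$|P(x,y)|\le Ce^{-\delta(x-y)/2},\qquad |P(x,0)-\zeta^x|\le o(1)\,e^{-\delta x/2},\tag{3}$$
$$\sup_m|Y_m|\le C,\qquad Y_0=\sigma Z(z)+o(1),\tag{4}$$
$$|Z(z)|\le C\sqrt{\ln n/\delta}.\tag{5}$$
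*The same bounds hold on this event for the reversed disorder.*

*Proof.* With probability at least $1-\epsilon_0/2$, the disorder and its reversal satisfy, for all $0\le y<x\le n$,
$$\Big|\sum_{y\le k<x}v_k\Big|\le C\sqrt{(x-y)\ln n},\qquad\sum_{y\le k<x}v_k^2\le C(x-y+\ln n),\tag{6}$$
$$\Big|\sum_{k<x}v_k\Big|\le\min\{C\sqrt n,\ (\ln n)^{1/4}\sqrt x\},\tag{7}$$
$$\max_{|k|\le\ln n}\Big|\sum_lv_lv_{l-k}-n\mathbf 1_{k=0}\Big|\le n^{2/3}.\tag{8}$$
Here (6) follows from the Hoeffding and Bernstein inequalities, (7) from Kolmogorov's inequality and the law of the iterated logarithm, and (8) from Chebyshev's inequality. In particular, $\|U\|\le C|\sigma|\sqrt{\ln n}=o(1)$.

The logarithm of the product in $P(x,y)$ is $-c\sum U_k+O(\sum|U_k|^2)$. Since $|\sigma|^2\ln n\le M\delta$, its modulus is at most $C+\delta(x-y)/4$ by (6). When $y=0$ it is at most $o(1)(1+\delta x)$ by (6) and (7). This proves (3).

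For $0\le m<n$, the quantities $Y_m$ and $Y_0-\sigma Z$ are sums $\sum_lv_l\,d_l$ in which $d_l$ depends only on the $v_k$ with $k<l$. Replace $d_l$ by zero whenever it violates the deterministic bound supplied by (3). This changes nothing on our event. It produces sub-Gaussian martingales with $\sum|d_l|^2\le C/\ln n$ and $\sum|d_l|^2=o(1/\ln n)$, respectively.

The exponential martingale inequality now gives (4) at each parameter point, outside an event of probability $n^{-30}$. It gives (5) in the same way. Take a union bound over an $n^{-5}$-net of $\mathcal P_n$. Moving the parameters by $n^{-5}$ multiplies each $P(l,m)$ by $1+O(n^{-3})$, so the bounds extend to all of $\mathcal P_n$. Finally, $Y_m=\zeta^{-m}Y_0$ for $m<0$, and $Y_m=0$ for $m\ge n$. $\square$

We work on this event from now on. Constants and $o(1)$ terms are deterministic and uniform on it. As $\epsilon_0$ is arbitrary, an error that is $o(1)$ there tends to zero in probability.

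### B. Propagation across the sample

Let $\mathsf L=\{x\le-1\}$ and $\mathsf R=\{x\ge n\}$. On $\ell^1(\mathsf R)$ we also use the norm $\|f\|_*=\|f\|_\infty+\|f\|_1/n$. Put
$$\Pi=\exp\{-cn(\sigma\bar v+\sigma^2\Sigma(z))\}\quad\text{if }\delta\le 8q\ln n/n,$$
and $\Pi=1$ otherwise. In the first case $|\sigma|^2\le C/n$, so the exponent is bounded by (7).

**Lemma 3.** *On $\mathcal P_n$ the operator $a+U-\lambda$ has an inverse $G$ on $\ell^1(\mathbb Z)$. With $D=G-g$,*
$$\|D_{\mathsf{LL}}\|_{1\to1}=o(1),\qquad\|D_{\mathsf{RR}}\|_{*\to*}=o(1),\qquad\|G_{\mathsf{LR}}\|_{1\to1}\le Cn^{1-q}.\tag{9}$$
*Uniformly for $x=n+i$ and $y=-1-j$ with $i,j\ge0$,*
$$G(x,y)=c\zeta^{x-y}(\Pi+o(1))+(1-c\zeta^{i+1}\sigma\tilde Z)\,r(x-y)\,(1-c\zeta^{j+1}\sigma Z)+o\big((x-y)^{-q}\big).\tag{10}$$

Thus the sample is crossed either by the wave or by one long hop. The separation of long and short hops in the proof is borrowed from the "one big jump" principle for heavy-tailed random walks [13].

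*Proof.* **Step 1: the wave.** Solving the triangular equation $W=w-wUW$ gives
$$W(x,y)=c\zeta P(x,y+1)\mathbf 1_{x>y},\qquad A_0:=(1+Uw)^{-1}=1-UW.$$
For $m>y$ we have $\sum_{l\ge m}U_lW(l,y)=W(m,y)Y_m$. Summation by parts therefore gives, for any sequence $f$,
$$\sum_lf(l)A_0(l,y)=\Lambda_yf(y)-\sum_{m>y}\big(f(m)-f(m-1)\big)W(m,y)Y_m,\tag{11}$$
where $\Lambda_y=1-c\zeta Y_{y+1}$ is bounded.

**Step 2: short hops.** Put $\eta=\alpha/(16q)$ and $\rho(k)=(n+|k|)^{-q}$. Write $r=r_1+r_2$, where $r_1$ is $r$ times a fixed smooth function of $k/n$ that equals one for $|k|\le\eta n/2$ and vanishes for $|k|\ge\eta n$. By Lemma 1,
$$|r_1(k)|\,n^{8q|k|/n}\le C\langle k\rangle^{-1-\alpha},\qquad|\nabla^jr_2|\le Cn^{-j}\rho\quad(j\le2).\tag{12}$$
For the first bound, note that $n^{8q|k|/n}$ is bounded when $|k|\le n/\ln n$, and is at most $n^{\alpha/2}$ on the support of $r_1$.

Define the subadditive weight
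$$\omega(k)=k\min\Big\{\frac\delta4,\frac{2q\ln n}n\Big\}\quad(k\ge0),\qquad\omega(k)=|k|\,\frac{2q\ln n}n\quad(k<0),$$
and the submultiplicative norm $\|K\|_\omega=\sup_y\sum_xe^{\omega(x-y)}|K(x,y)|$. Right multiplication by $K$ preserves an entrywise bound by $e^{-\omega(x-y)}$, up to a factor $\|K\|_\omega$. Since $\rho(k+k')\le\rho(k)e^{q|k'|/n}$, the same is true of a bound by $\rho(x-y)$.

We have $\|Ur_1\|_\omega\le C\|U\|$. By (3), (6), (12) and Cauchy–Schwarz,
$$\|Ur_1UW\|_\omega\le C\sup_{y,k}\sum_{l>y}|U_{l+k}U_l|\,e^{-\delta(l-y)/4}\le C|\sigma|^2(\delta^{-1}+\ln n)=o(1).$$
Let $g_1=w+r_1$. Since $1+Ug_1=(1+Ur_1A_0)(1+Uw)$, a Neumann series gives
$$A:=(1+Ug_1)^{-1}=A_0(1+B),\qquad\|B\|_\omega=o(1).$$
Consequently
$$G_1:=g_1A=(W+r_1A_0)(1+B),\qquad|G_1(x,y)|\le Ce^{-\omega(x-y)}.\tag{13}$$
By reflection, $\tilde A:=(1+g_1U)^{-1}=(1+\tilde B)\tilde A_0$.

**Step 3: long hops.** Apply (11) to $r_2(x-\cdot)$ and to its first difference. By (3), (4) and (12),
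$$(r_2A_0)(x,y)=r_2(x-y)\Lambda_y+O\Big(\frac{\rho(x-y)}{n\delta}\Big),\qquad|\nabla_x(r_2A_0)(x,y)|\le \frac{C\rho(x-y)}n .$$
Now apply the mirror image of (11) in the variable $x$. Since $n\delta\to\infty$,
$$(\tilde Ar_2A)(x,y)=\tilde\Lambda_x\,r_2(x-y)\,\Lambda_y+o(\rho(x-y)).$$

Also $|Ur_2A|\le o(1)\rho$ entrywise, while $\|\rho\|_1\le Cn^{1-q}$ and $\rho*\rho\le Cn^{1-q}\rho$. Hence $1+Ug=(1+Ur_2A)(1+Ug_1)$ is invertible. The operator $G=g(1+Ug)^{-1}$ satisfies
$$G-G_1=\tilde Ar_2(1+Ug)^{-1}=\tilde Ar_2A\,(1+Ur_2A)^{-1}.$$
It follows that, for all $x$ and $y$,
$$G(x,y)=G_1(x,y)+\tilde\Lambda_x\,r_2(x-y)\,\Lambda_y+o(\rho(x-y)).\tag{14}$$

**Step 4: the bounds (9).** For $k\ge n$ we have $n^{-2qk/n}\le n^{-q}k^{-q}$. So (13) and (14) give $|G_{\mathsf{LR}}|\le C\rho$, which proves the third bound.

A kernel of size $O(\rho)$ has norm $o(1)$ on both $\ell^1$ and $\ell^\infty$. For the other two bounds we may thus replace $D$ by $G_1-g_1=g_1(A-1)$.

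The range of $A-1=-UG_1$ is supported in $[0,n)$, and $w$ propagates only to the right. Therefore
$$\mathbf 1_{\mathsf L}(G_1-g_1)=\mathbf 1_{\mathsf L}\,r_1\big(B-UW(1+B)\big).$$
For $x<0$ and every $y$,
$$|(r_1UW)(x,y)|\le C\min\{\|U\|,|x|^{-q}\}.$$
The first estimate is immediate. The second follows by summation by parts: the tail sums of $U_lW(l,y)$ are bounded, and $r_1(x-l)$ has total variation $O(|x|^{-q})$ on $l\ge0$. Summing over $x<0$ gives $\|\mathbf 1_{\mathsf L}(G_1-g_1)\|_{1\to1}=o(1)$.

By reflection, $\|(G_1-g_1)\mathbf 1_{\mathsf R}\|_{\infty\to\infty}=o(1)$. A vector in the range of $G_1-g_1$ is proportional to $\zeta^x$ for $x\ge2n$. Its $\ell^1(\mathsf R)$ norm is therefore at most $n+C/\delta\le 2n$ times its supremum. This proves the second bound.

**Step 5: the formula (10).** By (4),
$$\Lambda_{-1-j}=1-c\zeta^{j+1}\sigma Z+o(1),$$
and similarly for $\tilde\Lambda_{n+i}$. It remains to evaluate $G_1(x,y)$ in (14). If $\delta>8q\ln n/n$, then both $G_1(x,y)$ and $\zeta^{x-y}$ are $o((x-y)^{-q})$, and we are done.

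Otherwise $\|U\|\le C\sqrt{\ln n/n}$, and $\check r(k)=\zeta^{-k}r_1(k)$ is $O(\langle k\rangle^{-1-\alpha})$ by (12). Fix $y<0$ and write $G_1(x,y)=c\zeta^{x-y}\mu_x$ for $x\ge0$. The identity $G_1=g_1-g_1UG_1$ becomes
$$\mu_x=\nu_x+c^{-1}\check r(x-y)-\sum_k\check r(x-k)U_k\mu_k,\qquad\nu_x=1-c\sum_{0\le k<x}U_k\mu_k .$$
Let $\nu^*=\max_x|\nu_x|\ge1$. Then $|\mu_x|\le C\nu^*$, and
$$|\nu_k-\nu_x|\le C\nu^*\min\{1,\|U\||k-x|\}\le C\nu^*(\|U\||k-x|)^{\alpha/2}.$$
Substitute the equation for $\mu$ into itself once, and replace $\nu_k$ by $\nu_x$ in the sum. This yields
$$\nu_{x+1}=\Big(1-cU_x+cU_x\sum_k\check r(k)U_{x-k}\Big)\nu_x+\varepsilon_x,$$
with
$$\sum_x|\varepsilon_x|\le C\big(\|U\|+n\|U\|^{2+\alpha/2}\big)\nu^*=o(\nu^*).$$

By (6) and (7), the product of the brackets over any interval has a bounded logarithm. Hence $\nu^*\le C$, and $\nu_n$ equals the full product up to $o(1)$. By (8), and by Cauchy–Schwarz for the terms with $|k|>\ln n$, the logarithm of the full product is
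$$-cn\sigma\bar v+n\sigma^2\big(c\,r(0)-c^2/2\big)+o(1).$$
Thus $\nu_n=\Pi+o(1)$. Since $\mu_x=\nu_n+o(1)$ for $x\ge n$, this proves (10). $\square$

### C. The eigenvalue equation

Define
$$F=1+\sigma\kappa(z)Z(z),\qquad\tilde F=1+\sigma\kappa(z)\tilde Z(z).$$
Both are bounded on $\mathcal P_n$ by (5).

**Theorem 1.** *On the event of Lemma 2, for large $n$, there is an analytic function $\Phi(z,\sigma)$ on $\mathcal P_n$ that vanishes exactly when $a(z)$ is an eigenvalue of $T+\sigma V$. The algebraic multiplicity is at most the order of the zero in $z$. Uniformly on $\mathcal P_n$,*
$$\Phi=F\tilde F+Q\,\Pi\,n^qz^{-n}+o\big(1+n^q|z|^{-n}\big).\tag{15}$$
*For $\sigma=0$ these statements hold for all $\theta\in J$ and $0<\delta\le\delta_0$.*

*Proof.* We use a Schur complement, or Grushin, reduction [14]. Let $\mathsf O=\mathsf L\cup\mathsf R$. The map $f\mapsto\psi=Gf$ is a bijection from the kernel of $G_{\mathsf{OO}}$ in $\ell^1(\mathsf O)$ onto the kernel of $T+\sigma V-\lambda$.

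By (1), $g=\xi h^{-1}b^{-1}$. Hence
$$g_{\mathsf{LL}}=(\mathbf 1_{\mathsf L}h^{-1})(\mathbf 1_{\mathsf L}\xi)\,b^{-1},\qquad g_{\mathsf{RR}}=(\mathbf 1_{\mathsf R}b^{-1})\,\xi\,h^{-1},$$
and the outer factors are invertible on the respective half-lines. With $e_x$ denoting the standard basis, put
$$\phi=b\,e_{-1},\qquad K_{\mathsf L}=b\,\xi^{-1}\mathbf 1_{\mathsf L}h,\qquad\tilde\phi(f)=\sum_{i\ge0}b_if(n+i),\qquad K_{\mathsf R}=h\,\mathbf 1_{\mathsf R}\,\xi^{-1}b .$$
The operators $K_{\mathsf L}$ and $K_{\mathsf R}$ are uniformly bounded on $\ell^1$ and $\ell^\infty$.

Every $f_{\mathsf L}\in\ell^1(\mathsf L)$ is uniquely of the form $c_0\phi+K_{\mathsf L}f_0$, and then $g_{\mathsf{LL}}f_{\mathsf L}=f_0$. On the right, $(K_{\mathsf R},\tilde\phi)$ maps $\ell^1(\mathsf R)$ isomorphically onto $\ell^1(\mathsf R)\oplus\mathbb C$, with $K_{\mathsf R}g_{\mathsf{RR}}=1$ and $\tilde\phi g_{\mathsf{RR}}=0$. So $G_{\mathsf{OO}}f=0$ is equivalent to
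$$\begin{aligned}f_0+D_{\mathsf{LL}}f_{\mathsf L}+G_{\mathsf{LR}}f_{\mathsf R}&=0,\\ f_{\mathsf R}+K_{\mathsf R}(G_{\mathsf{RL}}f_{\mathsf L}+D_{\mathsf{RR}}f_{\mathsf R})&=0,\\ \tilde\phi(G_{\mathsf{RL}}f_{\mathsf L}+D_{\mathsf{RR}}f_{\mathsf R})&=0.\end{aligned}\tag{16}$$

Let $\varrho=|z|^{-n}+n^{-q}$, which is at most $2/n$. Lemma 3 gives $\|G_{\mathsf{RL}}\|_{1\to*}\le C\varrho$ and $\|G_{\mathsf{LR}}\|_{*\to1}\le Cn^{2-q}$. In the norm
$$\|f_0\|_1+\frac{\|f_{\mathsf R}\|_*}{n^\alpha\varrho},$$
the first two lines of (16) therefore act on $(f_0,f_{\mathsf R})$ as the identity plus $o(1)$. For $c_0=1$ they have a unique solution, analytic in $(z,\sigma)$. It satisfies $\|f_0\|_1=o(1)$, and the second line then gives $\|f_{\mathsf R}\|_*\le C\varrho$.

Let $\mathcal E$ be the left side of the third line at this solution. Then $G_{\mathsf{OO}}$ has a one-dimensional kernel where $\mathcal E=0$. Elsewhere its inverse is an analytic operator function divided by $\mathcal E$. The resolvent of $T+\sigma V$ is the restriction to $[0,n)$ of
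$$G-G\,\mathbf 1_{\mathsf O}G_{\mathsf{OO}}^{-1}\mathbf 1_{\mathsf O}\,G,$$
so the order of its pole is at most the order of the zero of $\mathcal E$. There is only one Jordan block, and this proves the bound on the multiplicity.

We now use (10), the relations $\sum b_j=1$ and $\sum b_j\zeta^j=b(z)$, and the uniform summability of the $b_j$. They give
$$\mathcal E=\sum_{i,j\ge0}b_ib_j\,G(n+i,-1-j)+o(\varrho)=c\zeta^{n+1}b(z)^2\,\Pi+r(n)F\tilde F+o(\varrho).$$
Set $\Phi=\mathcal E/r(n)$. Lemma 1 and (2) give (15).

Finally, let $\sigma=0$ and $0<\delta<\ln n/n$. Then $D=0$, $\|g_{\mathsf{LR}}\|_{1\to1}\le Cn^{1-q}$ and $\|g_{\mathsf{RL}}\|_{1\to\infty}\le C\varrho$. Also $\|K_{\mathsf R}g_{\mathsf{RL}}\|_{1\to1}\le C$, because $K_{\mathsf R}$ sends the wave $(\zeta^{x-n})_{x\ge n}$ to $\zeta b(z)h_0e_n$. Eliminating $f_{\mathsf R}$ from (16) gives a unique $f_0$, of norm $o(1)$. The same evaluation of $\mathcal E$ then applies. $\square$

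### D. Perturbative regime: "bulk" eigenvalues

At $\sigma=0$, Theorem 1 forces
$$Q(z_\ell)\,n^qz_\ell^{-n}=-1+o(1),\qquad n\delta_\ell=q\ln n+\ln|Q(z_\ell)|+o(1).\tag{17}$$
Moreover, at $z=n^{q/n}e^{i\theta+u/n}$ with $u$ bounded,
$$\Phi=1+Q(e^{i\theta})e^{-in\theta-u}+o(1).$$
By Rouché's theorem, the eigenvalues $E^\ell=a(z_\ell)$ over $I$ are simple, and their angles fill $I$ with spacing $(2\pi+o(1))/n$. This is the picture proposed in [5]. Put
$$X_\ell=\kappa(z_\ell)Z(z_\ell),\qquad\tilde X_\ell=\kappa(z_\ell)\tilde Z(z_\ell).$$

**Theorem 2.** *In probability, uniformly over the eigenvalues of $T$ over $I$,*
$$1/R_\ell=\max\{|X_\ell|,|\tilde X_\ell|\}+o(\sqrt n).\tag{18}$$
*For fixed $s,\epsilon>0$, in the same sense and uniformly for complex $|\sigma|\le\min\{(1-\epsilon)R_\ell,\ s/\sqrt n\}$,*
$$E^\ell(\sigma)=E^\ell+\sigma\bar v+\sigma^2\Sigma(z_\ell)-\frac{z_\ell a'(z_\ell)}n\Big[\ln(1+\sigma X_\ell)+\ln(1+\sigma\tilde X_\ell)\Big]+o\Big(\frac1n\Big).\tag{19}$$

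*Proof.* Fix $s$, and take $\tau=\frac12$ and $M>1+s^2$. It suffices to argue along an arbitrary sequence of sizes $n$, samples in the event of Lemma 2, and indices $\ell$. Passing to a subsequence, assume that $z_\ell$ and $\sqrt n\,\bar v$ converge, and that $X_\ell/\sqrt n\to x$ and $\tilde X_\ell/\sqrt n\to\tilde x$.

Write $\sigma=t/\sqrt n$ and $z=z_\ell e^{u/n}$. The exponent in $\Pi$ converges to a polynomial $H(t)$ with $H(0)=0$. By (5), (17) and Cauchy's estimate, $Z'$ and $\tilde Z'$ are $O(n^{3/2}/\ln n)$ for bounded $u$. Hence (15) and (17) give
$$\Phi\longrightarrow(1+tx)(1+t\tilde x)-e^{H(t)-u},\tag{20}$$
uniformly for $|t|\le s$ and bounded $u$.

Let $t_*=1/\max\{|x|,|\tilde x|\}\in(0,\infty]$. For $|t|<t_*$, the zeros of the limit in $u$ are simple and form the set $u(t)+2\pi i\mathbb Z$, where
$$u(t)=H(t)-\ln(1+tx)-\ln(1+t\tilde x).$$

*Lower bound on the radius.* Let $t_0<\min\{t_*,s\}$. For large $n$ and all $|t|\le t_0$, Rouché's theorem gives exactly one zero $u_n(t)$ of $\Phi$ within distance one of $u(t)$. It is analytic in $t$, vanishes at $t=0$, and converges uniformly to $u(t)$. Thus $\sqrt nR_\ell\ge t_0$. Expanding $a(z_\ell e^{u_n(t)/n})$ gives (19) for $|t|\le t_0$.

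*Upper bound on the radius.* Suppose that $t_*<t_1<s$ and that $\sqrt nR_\ell\ge t_1$ along a subsequence. By the identity theorem, the sum $E^\ell(t/\sqrt n)$ of the series is an eigenvalue throughout $|t|<t_1$.

Choose $K$ so large that the limit in (20) has no zero with $|u+K|\le1$ and $|t|\le s$. For large $n$, the analytic functions
$$f_n(t)=\frac{n\,(E^\ell(t/\sqrt n)-E^\ell)}{z_\ell a'(z_\ell)}$$
then omit the disc of radius $\frac12$ about $-K$. This holds even if the eigenvalue leaves the collar for some $t$.

The functions $1/(f_n+K)$ are therefore uniformly bounded, and near $t=0$ they converge to $1/(u(t)+K)$. By Vitali's theorem, $u(t)$ extends meromorphically to $|t|<t_1$. But
$$u'(t)=H'(t)-\frac x{1+tx}-\frac{\tilde x}{1+t\tilde x}$$
has residue $-1$ or $-2$ at a point of modulus $t_*$. This is impossible for the derivative of a meromorphic function.

We have shown that $\min\{\sqrt nR_\ell,s\}\to\min\{t_*,s\}$. Since $s$ is arbitrary, (18) follows, and so does (19) in the stated range. $\square$

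*Comment:* For $|z|=1$, $\Sigma(z)$ is the principal value of the average of $1/(a(z)-a(\xi))$ over the unit circle. It is the continuum form of the sum $\sum_{j\ne\ell}(E^\ell-E^j)^{-1}$, divided by $n$, which is used in [8] to describe the bulk motion. The logarithms in (19) are what limit the convergence.

### E. Non-perturbative regime: "runaway" eigenvalues

#### 1. The threshold

A given $X_\ell$ has size $\sqrt{n/\ln n}$. As in the Salem–Zygmund estimate for random trigonometric polynomials [15], the maximum over $\ell$ is larger by a factor of order $\sqrt{\ln n}$. We need the sharp constant.

Let $d$ be of order $n^{-2\tau}\ln n$. Consider deterministic points with $\theta\in J$ whose depths are of order $d$ and at least $\ln n/n$. Put
$$\mathcal N(z)=\sqrt{2\delta/\ln n}\;Z(z),$$
and call $z$ *regular* if $|\theta-\pi|\ge d\ln^3n$.

**Lemma 4.** *Fix $x,\epsilon>0$.*

*(i) We have $\mathbb P(|\mathcal N(z)|\ge x)\le4n^{-x^2/C}$. For regular $z$ this probability is at most $n^{-x^2+o(1)}$.*

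*(ii) Let $z_1,\dots,z_m$ be regular, with $m\ge n^{x^2+\epsilon}$. Suppose that their angles lie on one side of $\pi$ and are at least $d\ln^3n$ apart. Let $x_i\in\mathbb C$ be deterministic, with $|x_i|\le x$. With probability tending to one, at least $mn^{-x^2-o(1)}$ indices satisfy $|\mathcal N(z_i)-x_i|\le1/\ln n$.*

*Proof.* The first bound is Hoeffding's inequality.

For the rest we use Zaitsev's theorem [16, Theorem 1.1]. Let $\xi_k$ be independent centered random vectors in a space of fixed dimension, with
$$\big|\mathbb E\langle\xi_k,y\rangle^2\langle\xi_k,y'\rangle^{j-2}\big|\le\tfrac12\,j!\,(L|y'|)^{j-2}\,\mathbb E\langle\xi_k,y\rangle^2$$
for all $j\ge3$ and all $y,y'$. Let $\mu$ be the law of their sum, and $\mu'$ the centered Gaussian law with the same covariance. Then
$$\mu(S)\le\mu'(S^\varepsilon)+Ce^{-\varepsilon/(CL)}$$
for every Borel set $S$ and its $\varepsilon$-neighborhood $S^\varepsilon$. The same holds with $\mu$ and $\mu'$ exchanged.

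Apply this to $\sqrt{\ln n}\,\mathcal N(z_i)\in\mathbb R^2$ and to $\sqrt{\ln n}\,(\mathcal N(z_i),\mathcal N(z_j))\in\mathbb R^4$. We may take $L=C\sqrt d$ and $\varepsilon=\ln^{-3}n$, so the error is smaller than every power of $n$. Summing the geometric series
$$\mathbb E\,Z(z)\overline{Z(z')}=\sum_{k<n}(z\bar z')^{-k},\qquad\mathbb E\,Z(z)Z(z')=\sum_{k<n}(zz')^{-k}$$
shows that the covariance matrices are $\frac12\mathrm{Id}+O(\ln^{-3}n)$. This proves (i).

Within distance $O(\sqrt{\ln n})$ of the origin, the Gaussian densities equal those of independent standard complex Gaussians up to a factor $1+o(1)$. The events $\mathcal A_i$ in (ii) correspond to discs of radius $(\ln n)^{-1/2}$, on which the density varies by a bounded factor. Changing the radius by $\varepsilon$ thus changes the Gaussian measure by a factor $1+o(1)$. Hence
$$\mathbb P(\mathcal A_i)\ge n^{-x^2-o(1)},\qquad\mathbb P(\mathcal A_i\cap\mathcal A_j)=(1+o(1))\,\mathbb P(\mathcal A_i)\mathbb P(\mathcal A_j)\quad(i\ne j).$$
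Chebyshev's inequality gives (ii). $\square$

**Theorem 3.** *For the eigenvalues of $T$ over $I$, $\sqrt n\min_\ell R_\ell\to s_c$ in probability. For $s>s_c$,*
$$\frac{\ln\#\{\ell:R_\ell<s/\sqrt n\}}{\ln n}\longrightarrow1-\frac{s_c^2}{s^2}\qquad\text{in probability.}$$

*Proof.* By (17),
$$\frac{|X_\ell|}{\sqrt n}=\frac{|\kappa(e^{i\theta_\ell})|+o(1)}{\sqrt{2q}}\,|\mathcal N(z_\ell)| .$$
Fix any $s>0$ and a small $\epsilon>0$. By (18), with probability tending to one, $R_\ell<s/\sqrt n$ forces $|\mathcal N(z_\ell)|$ or its mirror image to exceed $s_c/s-\epsilon$.

There are $O(\ln^4n)$ irregular points $z_\ell$. By Lemma 4(i), with probability tending to one none of them does this. The expected number of regular points that do is at most $n^{1-(s_c/s-\epsilon)^2+o(1)}$. Markov's inequality gives the upper bound on the count, and shows that the count is zero when $s<s_c$.

Now let $s>s_c$. Choose an interval $I'$ in the interior of $I$, away from $\pi$, on which $|\kappa|\ge\kappa_I-\epsilon$. It carries $n^{1-o(1)}$ points $z_\ell$ with the separation required by Lemma 4(ii). Apply that lemma with $x_i=\sqrt{2q}/(s(\kappa_I-2\epsilon))$. By (18), the indices it produces have $R_\ell<s/\sqrt n$. Letting $\epsilon\to0$ finishes the proof. $\square$

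*Comment:* At the irregular points, $X_\ell$ and $\tilde X_\ell$ are uniformly $o(\sqrt n)$ in probability. By the proof of Theorem 2, these eigenvalues stay simple for $|\sigma|\le s/\sqrt n$, for every fixed $s$. So the conjugate pairs over $I$ nearest the real axis do not undergo type I collisions on this scale.

#### 2. Number and depth of the runaways

Deeper than the bulk, the wave term in (15) is negligible and the equation becomes $F\tilde F=o(1)$. A runaway occurs when the disorder at one end cancels the amplitude of the long hop.

**Theorem 4.** *Let $\sigma=sn^{-\tau}$ with $s>0$ and $0<\tau\le\frac12$. Let $\gamma>0$, and assume $\gamma>q$ if $\tau=\frac12$. Let $N(\gamma)$ be the number of eigenvalues of $T+\sigma V$ over $I$, counted with multiplicity, whose depth is at least $d=\gamma n^{-2\tau}\ln n$. Put*
$$\chi=2\tau-\frac{2\gamma}{s^2\kappa_I^2}.$$
*If $\chi<0$, then $\mathbb P(N(\gamma)=0)\to1$. If $\chi>0$, then $\ln N(\gamma)/\ln n\to\chi$ in probability. The greatest depth of an eigenvalue over $I$ is, in probability,*
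$$(1+o(1))\max\Big\{\frac{q\ln n}n,\ \kappa_I^2\sigma^2\ln\frac1\sigma\Big\}.\tag{21}$$

*Proof.* Choose $\gamma_0<\gamma$ subject to the same conditions as $\gamma$. For a large $M$, the region $\delta\ge d\gamma_0/\gamma$ of the collar lies in $\mathcal P_n$. There $n^q|z|^{-n}\to0$, so $\Phi=F\tilde F+o(1)$ is bounded. By (5) there is a constant $K>2$ such that $|\Phi-1|\le\frac12$ for $\delta\ge Kd$.

Rescale by $z=e^{i\theta_n+du}$, with any $\theta_n\in I$. Then $\Phi$, $F$ and $\tilde F$ form bounded normal families on the half-plane $\operatorname{Re}u>\gamma_0/\gamma$, and no limit of $\Phi$ vanishes identically. Hurwitz's theorem and Cauchy's estimate give three facts, uniformly in $\theta_n$.

- (a) The box $d\le\delta\le Kd$, $|\theta-\theta_n|\le d$ contains $O(1)$ zeros of $\Phi$, counted with multiplicity.
- (b) If $\Phi=o(1)$ at a point of the box, then $\Phi$ has a zero within $o(d)$ of that point.
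- (c) In the box, $F$ and $\tilde F$ vary by at most $C\epsilon$ over a distance $\epsilon d$.

*Upper bound.* Take an $\epsilon d$-net of $\{\theta\in I,\ d\le\delta\le Kd\}$. It has $n^{2\tau+o(1)}$ points, of which $O(\ln^3n)$ are irregular. By (c), each zero of $\Phi$ in this region is adjacent to a net point where $\min\{|F|,|\tilde F|\}\le C\epsilon$. At a net point,
$$|F-1|\le\frac{s(\kappa_I+o(1))}{\sqrt{2\gamma}}\,|\mathcal N(z)|,$$
and similarly for $\tilde F$. By Lemma 4(i), irregular points contribute with probability $o(1)$, and the expected number of regular points that contribute is at most $n^{\chi+C\epsilon+o(1)}$. Now use (a) and Markov's inequality, and let $\epsilon\to0$.

*Lower bound.* Suppose $\chi>0$. Take $I'$ as in the proof of Theorem 3, and let $\gamma'=(1+\epsilon)\gamma$. Choose $n^{2\tau-o(1)}$ points $z_i$ of depth $(1+\epsilon)d$, with angles in $I'$ separated as in Lemma 4(ii). Put
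$$x_i=-\frac{\sqrt{2\gamma'}}{s\,\kappa(z_i)} .$$
The lemma produces at least $n^{\chi-C\epsilon-o(1)}$ indices with $F(z_i)=O(1/\ln n)$, and hence $\Phi(z_i)=o(1)$. By (b), each gives an eigenvalue counted by $N(\gamma)$. These eigenvalues are distinct because the $z_i$ are more than $d$ apart. Let $\epsilon\to0$.

*The greatest depth.* The exponent $\chi$ changes sign at $\gamma=\tau s^2\kappa_I^2$, which corresponds to the second entry of (21). When $\tau=\frac12$ we also need one eigenvalue of depth $\sim q\ln n/n$. Take $z_\ell$ with angle nearest the midpoint of $I$. Then $X_\ell$ and $\tilde X_\ell$ are $o(\sqrt n)$ in probability, so $E^\ell(\sigma)$ is such an eigenvalue by Theorem 2. $\square$

For $\tau=\frac12$ the exponent is $\chi=1-(\gamma/q)\,s_c^2/s^2$. Runaways are therefore absent for $s<s_c$ and present for $s>s_c$, with probability tending to one. The threshold for real $\sigma$ coincides with the one that Theorem 3 found in the complex $\sigma$ plane.

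## IV. Eigenvectors and condition numbers

For an eigenvalue with right and left eigenvectors $\psi$ and $\tilde\psi$, the condition number is
$$\operatorname{cond}=\frac{\|\psi\|_2\|\tilde\psi\|_2}{|\tilde\psi^{\top}\psi|}\in[1,\infty].$$

**Theorem 5.** *Fix $s,\epsilon>0$ and let $|\sigma|\le s/\sqrt n$. On the event of Lemma 2, with $\tau=\frac12$ and $M>1+s^2$, the following hold uniformly.*

*(i) An eigenvalue $a(z)$ over $J$ of depth $\delta\ge\ln n/n$ has a unit eigenvector within $o(1)$ of $(\sqrt{2\delta}\,z^{-x})_{0\le x<n}$ in $\ell^2$. Its condition number is*
$$\operatorname{cond}=(1+o(1))\,\frac{|Q(z)|\,n^q}{2\delta\,|\partial_z\Phi|}.\tag{22}$$

*(ii) In the range of (19),*
$$\operatorname{cond}E^\ell(\sigma)=\frac{|Q(z_\ell)|\,n^q}{2n\delta_\ell}\cdot\frac{1+o(1)}{|1+\sigma X_\ell|\,|1+\sigma\tilde X_\ell|}.\tag{23}$$

*(iii) An eigenvalue over $I$ of depth at least $(q+\epsilon)\ln n/n$ has condition number at least $n^q/C$.*

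*Proof.* At a zero of $\Phi$, Eqs. (5) and (15) give $|z|^{-n}\le Cn^{-q}$ and $\delta\le C\ln n/n$. The solution $f=f_{\mathsf L}+f_{\mathsf R}$ of (16) therefore has $\|f_{\mathsf R}\|_1\le Cn^{1-q}$, and so $\|f-\phi\|_1=o(1)$.

By (3), (13) and (14),
$$\|W\|_{1\to2}\le C\delta^{-1/2},\qquad\|G-W\|_{1\to2}=o(\delta^{-1/2}).$$
For $x\ge0$ we have $(W\phi)(x)=-\kappa P(x,0)$. So, by (3), the eigenvector $\psi=Gf$ equals $-\kappa z^{-x}$ on $[0,n)$, up to $o(\delta^{-1/2})$ in $\ell^2$. In particular $\|\psi\|_2^2\sim|\kappa|^2/(2\delta)$.

Reflection gives a left null vector $\tilde f$ of $G_{\mathsf{OO}}$, and a left eigenvector $\tilde\psi^\top=\tilde f^\top G$ with the same asymptotic norm. Since $f(-1)=b_0$, we have $\tilde f(n)=b_0$.

For all nearby $z$, the first two lines of (16) say that $G_{\mathsf{OO}}f=\mathcal E\,e_n/b_0$. Differentiate this identity in $\lambda$ at the eigenvalue, use $\partial_\lambda G=G^2$, and pair with $\tilde f$. We obtain
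$$\tilde\psi^\top\psi=\partial_\lambda\mathcal E=\frac{r(n)\,\partial_z\Phi}{a'(z)} .$$
Together with (2) and Lemma 1, this proves (22).

Differentiating (20) in $u$ at the zero gives $|\partial_z\Phi|\sim n\,|1+\sigma X_\ell|\,|1+\sigma\tilde X_\ell|$, which proves (ii).

For (iii), $\Phi$ is bounded at depths above $q\ln n/n$. Cauchy's estimate gives $|\partial_z\Phi|\le C/\delta$, and (22) applies. $\square$

*Comment:* Equation (23) accounts for the early warning observed in [8]. The numbers $X_\ell$ and $\tilde X_\ell$ that fix the radius of convergence already modulate the condition numbers well below the threshold. On this scale the eigenvector of a runaway is still a plain exponential in the $\ell^2$ sense. It is more localized than a bulk eigenvector because its depth is greater.

**Remark 2.** For $\alpha=1/3$ and $\beta=-1/2$, a rough quadrature gives $|\kappa(-1)|\approx1.0$ and $|Q(-1)|\approx14$. These values play no part in the proofs, but they allow a comparison with published numerics at $\theta=\pi$. The constant $\ln|Q|$ in (17) is about $2.6$, and the fitted value in [5, Table 1] is $2.639$. At $n=160$ and $\sigma=0$, Eqs. (17) and (23) give a condition number of about $3000$, which is the value reported in [8].

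## V. Summary and future work

In a collar away from the singular point, the eigenvalues of a weakly disordered Fisher–Hartwig matrix result from a balance between a wave that crosses the chain and a single hop from end to end. Disorder multiplies the hop by two random factors, $F$ and $\tilde F$. Their zeros in $\sigma$ determine where the perturbation series stop converging, and their zeros in $z$ produce the runaways. Both effects set in at $\sigma=s_c/\sqrt n$, for every standardized real sub-Gaussian law of the disorder.

The following problems remain open.

1. The neighborhood of $\lambda=0$ is not covered, because Lemma 1 is not uniform there. It must be understood before one can find the threshold for the entire spectrum.
2. For a prescribed eigenvalue, we have shown only that $\sqrt nR_\ell\to\infty$ in probability. The size of $X_\ell$ suggests that $R_\ell$ is of order $\sqrt{\ln n/n}$, and that the first type I collisions occur on the same scale.
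3. We have not determined the fluctuations of $\sqrt n\min_\ell R_\ell$ about $s_c$.

## References

1. N. Hatano and D. R. Nelson, *Vortex pinning and non-Hermitian quantum mechanics*, Phys. Rev. B 56 (1997), 8651.
2. J. Feinberg and A. Zee, *Non-Hermitean localization and de-localization*, arXiv:cond-mat/9706218.
3. L. N. Trefethen, M. Contedini and M. Embree, *Spectra, pseudospectra, and localization for random bidiagonal matrices*, arXiv:cond-mat/0003514.
4. H. Widom, *Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index*, Oper. Theory Adv. Appl. 48 (1990), 387–421.
5. H. Dai, Z. Geary and L. P. Kadanoff, *Asymptotics of eigenvalues and eigenvectors of Toeplitz matrices*, arXiv:0901.3436.
6. S.-Y. Lee, H. Dai and E. Bettelheim, *Asymptotic eigenvalue distribution of large Toeplitz matrices*, arXiv:0708.3124.
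7. J. M. Bogoya, A. Böttcher and S. M. Grudsky, *Asymptotics of individual eigenvalues of a class of large Hessenberg Toeplitz matrices*, Oper. Theory Adv. Appl. 220 (2012), 77–95.
8. R. Movassagh and L. P. Kadanoff, *Eigenpairs of Toeplitz and disordered Toeplitz matrices with a Fisher-Hartwig symbol*, arXiv:1604.08295.
9. A. Basak and O. Zeitouni, *Outliers of random perturbations of Toeplitz matrices with finite symbols*, arXiv:1905.10244.
10. C. Bordenave, M. Capitaine and F. Chapon, *Outliers of perturbations of banded Toeplitz matrices*, arXiv:2410.16439.
11. J. Sjöstrand and M. Vogel, *General Toeplitz matrices subject to Gaussian perturbations*, arXiv:1905.10265.
12. A. Basak, *Spectral properties of random perturbations of non-normal Toeplitz matrices*, arXiv:2509.13274.
13. D. Denisov, A. B. Dieker and V. Shneer, *Large deviations for random walks under subexponentiality: the big-jump domain*, Ann. Probab. 36 (2008), 1946–1991.
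14. J. Sjöstrand and M. Zworski, *Elementary linear algebra for advanced spectral problems*, Ann. Inst. Fourier 57 (2007), 2095–2141.
15. R. Salem and A. Zygmund, *Some properties of trigonometric series whose terms have random signs*, Acta Math. 91 (1954), 245–301.
16. A. Yu. Zaitsev, *On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions*, Probab. Theory Related Fields 74 (1987), 535–566.
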